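# Noise Inference with Projected Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A practical sampler for constrained linear inverse problems alternates draws from a projected Gaussian posterior with conjugate updates of the hyperparameters. We ask whether the noise level it reports can be trusted. Its steps are in general not the conditionals of any joint distribution, but we show that it converges geometrically. For the flat-prior version, we prove a Bernstein–von Mises theorem for the stationary law of the noise level, uniformly over all convex cones. The spread of this law need not match the sampling error, but the mismatch is always conservative and universally bounded: 95% credible intervals have asymptotic coverage between 95% and 96.9%. The full hierarchical sampler inherits these bounds in the small-noise limit. For general convex constraints, lower credible bounds remain valid, while two-sided intervals can fail.

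## 1. Introduction

In a linear inverse problem $b=Ax_0+\sigma_0\xi$, with $A\in\mathbb R^{m\times n}$ and $\xi\sim\mathcal N(0,I)$, the noise level $\sigma_0$ is often as unknown as the signal $x_0$. Hierarchical models therefore sample a noise precision $\lambda=\sigma^{-2}$ and a prior precision $\delta=\tau^{-2}$ along with the signal.

Suppose that $x_0$ lies in a polyhedral cone $C$. Building on work on nonnegativity constraints [5, 6], Everink, Dong and Andersen [10] project the Gaussian posterior onto $C$ in the norm of its precision matrix. A sample is then
$$
x'=\operatorname*{argmin}_{z\in C}\Big\{\frac\lambda2|Az-b-\sigma Z|^2+\frac\delta2|Lz-\tau Z'|^2\Big\},\tag{1.1}
$$
where $Z,Z'$ are independent standard Gaussian vectors. Their Polyhedral Cone Hierarchical Gibbs Sampler alternates (1.1) with the independent updates
$$
\sigma^2=\frac{|Ax-b|^2+2\beta_\lambda}{\chi^2_{m+2\alpha_\lambda}},\qquad
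\tau^2=\frac{|Lx|^2+2\beta_\delta}{\chi^2_{k(x)+2\alpha_\delta}},\tag{1.2}
$$
where $k(x)$ is the dimension of the smallest face containing the current sample $x$. In their tomography experiment, imposing the constraint visibly shifts the distribution of $\lambda$. This raises the question: *do the sampler's credible intervals for the noise level contain the true value?*

The prior implied by a projected posterior is known to depend on the data [4, 15], so Bayesian guarantees do not apply directly. Astfalck et al. [4] prove Bernstein–von Mises theorems for projected posteriors, and Chakraborty and Ghosal [8] find conservative pointwise intervals in monotone regression. In both works, the projection is applied after sampling and is never fed back into a chain. For iterative imputation with incompatible conditionals, Liu et al. [16] prove consistency of point estimates. Noise estimation from cone-constrained least squares is studied in [17], and central limit theorems for convex projections are given in [11, 13]. These concern a single projection. We know of no convergence or coverage result for (1.1)–(1.2).

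In this paper, we determine the asymptotic coverage when the prior is flat or the noise is small. The role of the residual degrees of freedom is played by
$$
d=\mathbb E\operatorname{dist}(Z,K)^2,\qquad K=AC+\mathbb RAx_0,
$$
the statistical dimension [2] of the cone polar to $K$. It is at least $m-\operatorname{rank}A$, and can be large even when $A$ is onto. In the small-noise limit and as $d\to\infty$, the coverage of the 95% interval is $2\Phi(1.96/r)-1+o(1)$ for an explicit $r$ that satisfies
$$
53/64\le r^2\le 1
$$
for every cone, forward operator and signal.

Section 2 develops the theory for a flat prior and a general convex constraint. Section 3 transfers it to the full sampler, and Section 4 evaluates it in examples. Two technical proofs are in the appendix.

## 2. Projected Gaussian noise chain

This section concerns the case $\delta=0$, in which the noise level is a Markov chain by itself. We first study the misfit of one sample, then compare the chain with a linear autoregression, and finally compute the coverage.

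We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_p$ for the $L^p$ norm of a random variable, and $\Phi$ for the standard normal distribution function.

### 2.1. Misfit of a projected sample

**Assumption 2.1.** The set $K\subsetneq\mathbb R^m$ is closed and convex, and $0\in K$. The numbers $\alpha,\beta>0$ are fixed. The variables $\xi,Z,G\sim\mathcal N(0,I_m)$ and $\Gamma\sim\chi^2_{m+2\alpha}$ are independent.

This assumption holds in Section 2 and in the appendix, where constants $c$ depend only on $\alpha$ and $\beta$. Let $\Pi$ be the Euclidean projection onto $K$, and put
$$
v(x)=x-\Pi(x),\qquad g(x)=\langle\Pi(x),v(x)\rangle .
$$
The map $v$ is 1-Lipschitz and is the gradient of the convex function $|v|^2/2$. Its Jacobian is therefore almost everywhere symmetric with eigenvalues in $[0,1]$. Moreover $0\le g(x)\le|x|^2/4$, and $g=0$ if $K$ is a cone. Define
$$
d=\tfrac12\mathbb E|v(\sqrt2G)|^2,\qquad\kappa=\frac dm\in(0,1],\qquad
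\gamma_-=\mathbb Eg(\sqrt2G),\qquad\gamma_+=\mathbb Eg(2G).
$$

For $\delta=0$, the vector $Ax'$ in (1.1) is the projection of $b+\sigma Z$ onto $AC$. Taking $K=(AC-Ax_0)/\sigma_0$, $t=\sigma^2/\sigma_0^2$, $\alpha=\alpha_\lambda$ and $\beta=2\beta_\lambda/\sigma_0^2$ gives the following chain.

**Definition 2.2.** For fixed $\xi$, the *noise chain* moves from $t>0$ to
$$
t'=\frac{H(t)+\beta}{\Gamma},\qquad H(t)=|\Pi(\xi+\sqrt tZ)-\xi|^2,
$$
using a fresh copy of $(Z,\Gamma)$ at each step.

We use Harris' theorem in the following form [12]. Suppose that a function $V\ge0$ satisfies $\mathbb EV(t')\le aV(t)+b_0$ with $a<1$, and that on each sublevel set of $V$ the transition probabilities dominate a common nonzero measure. Then there is a unique stationary law, the chain converges to it geometrically in total variation, and the stationary mean of $V$ is at most $b_0/(1-a)$.

Strict log-convexity of the Gamma function gives
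$$
\mathbb E(\chi^2_k)^q\;\mathbb E(\chi^2_{k+2\alpha})^{-q}<1\qquad(0<q<\alpha,\ k\ge0).\tag{2.1}
$$
Since $\sqrt{H(t)}\le|\xi|+\sqrt t|Z|$ and $\beta>0$, Harris' theorem applies with $V=t^q$ for $0<q<\min(\alpha,1/2)$. The stationary law $\nu_\xi$ has a positive density. Put
$$
U=\nu_\xi((0,1]).
$$
The equal-tailed credible interval of level $1-2a$ contains the true noise level exactly when $a\le U\le1-a$.

**Lemma 2.3.**

(a) $H(t)$ is nondecreasing in $t$, and $H(t)/t$ is nonincreasing.

(b) $g(ax)$ is nondecreasing in $a>0$. In particular, $\gamma_-\le\gamma_+$.

(c) $H(t)/t$ stochastically dominates $\chi^2_m/(1+t)$.

(d) $H(1)$ has mean $m-\gamma_-$ and is stochastically dominated by $\chi^2_m$. If $K$ is a cone, then $H(1)\sim\chi^2_m$.

*Proof.* Part (a) is classical; see, e.g., [7]. Let $y_i=\Pi(\xi+a_iZ)-\xi$ with $0<a_1<a_2$. The two projection inequalities give $\langle y_2/a_2-y_1/a_1,y_2-y_1\rangle\le0$. By Cauchy–Schwarz,
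$$
(|y_2|/a_2-|y_1|/a_1)(|y_2|-|y_1|)\le0,
$$
so $|y_1|\le|y_2|\le(a_2/a_1)|y_1|$.

For (b), the function $s\mapsto\frac12\operatorname{dist}(x,sK)^2=\frac12s^2|v(x/s)|^2$ is convex and has derivative $-sg(x/s)$. Hence even $g(ax)/a$ is nondecreasing.

For (c) and (d), the vectors
$$
X=\xi+\sqrt tZ,\qquad W=\frac{\sqrt t\,\xi-Z}{\sqrt{1+t}}\tag{2.2}
$$
are independent, and
$$
\Pi(X)-\xi=\Big(\Pi(X)-\frac X{1+t}\Big)-\sqrt{\frac t{1+t}}\,W.
$$
Given $X$, the squared norm is a scaled noncentral chi-square variable, which increases stochastically with the norm of the bracket. This proves (c). For $t=1$, the bracket has squared norm $|X|^2/4-g(X)$. Replacing $\Pi$ by the identity changes this to $|X|^2/4$ and changes $H(1)$ to $|Z|^2$, which proves (d). ∎

By (d), a sample drawn at the true noise level has the same misfit distribution for every cone. This alone does not determine the coverage, because the data $\xi$ stay fixed along the chain. We need to know how much of the variance of the misfit comes from $\xi$.

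### 2.2. Variance decomposition

Define
$$
Y=|Z|^2+\langle v(\xi+Z),\xi-Z\rangle,\qquad
\zeta=\frac{\mathbb E[Y\mid\xi]-m}{\sqrt d},\qquad\vartheta=\tfrac12\mathbb E\zeta^2.
$$
For a cone, $Y=H(1)$. Also put
$$
\varsigma^2=\frac{2(2-\vartheta\kappa)}{2-\kappa},\qquad r^2=\frac{2\vartheta}{\varsigma^2}.\tag{2.3}
$$
We will see that $\zeta$ and $\varsigma$ are the center and the spread of $\sqrt d\log t$ under $\nu_\xi$. Thus $r$ is the ratio of the actual error to the reported error.

**Lemma 2.4.** We have $\mathbb EY=m$, $\operatorname{Var}Y=2m-2\gamma_-$ and $\vartheta\le1$. Furthermore, $2\le\varsigma^2\le4$ and
$$
\frac{53}{64}-\frac{11}{64}\frac{\gamma_-}{d}\le r^2\le1 .
$$

*Proof.* Let $\psi(x)=|v(\sqrt2x)|^2/4$ and $u(x)=\nabla\psi(x)=v(\sqrt2x)/\sqrt2$. Write $\psi=\sum_k\psi_k$ for the decomposition of $\psi$ into Hermite components of degree $k$. Gaussian integration by parts gives
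$$
\sum_kk\|\psi_k\|_2^2=\mathbb E|u(G)|^2=d,\qquad
\mathbb E\operatorname{tr}\nabla u(G)=\mathbb E\langle u(G),G\rangle=d+\frac{\gamma_-}2 .
$$
Since the eigenvalues of $\nabla u$ lie in $[0,1]$,
$$
\sum_kk(k-1)\|\psi_k\|_2^2=\mathbb E|\nabla u(G)|_F^2\le\min\Big(m,\,d+\frac{\gamma_-}2\Big).\tag{2.4}
$$

With $S=(\xi+Z)/\sqrt2$ and $W=(\xi-Z)/\sqrt2$, we have
$$
Y=|Z|^2+2\langle u(S),W\rangle,\qquad|Z|^2=\tfrac12(|S|^2+|W|^2)-\langle S,W\rangle .
$$
Hence $\mathbb EY=m$ and $\operatorname{Var}Y=2m+4d-4\mathbb E\langle u(S),S\rangle=2m-2\gamma_-$.

Next let $f(\xi)=2\mathbb E[\psi(S)\mid\xi]$, which equals $2\sum_k2^{-k/2}\psi_k(\xi)$ by Mehler's formula. Integrating by parts in $Z$ gives
$$
\sqrt d\,\zeta=\langle\xi,\nabla f\rangle-\Delta f=2\sum_kk2^{-k/2}\psi_k(\xi).\tag{2.5}
$$
The numbers $p_k=k\|\psi_k\|_2^2/d$, $k\ge1$, sum to one, and so
$$
\vartheta=\sum_{k\ge1}p_k\,k2^{1-k}\le1.\tag{2.6}
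$$
This gives the bounds on $\varsigma^2$ and $r^2\le1$.

For the lower bound, (2.4) gives $\sum_k(k-1)p_k\le1+\gamma_-/(2d)$. Also $p_2d=|\mathbb E\nabla u(G)|_F^2\ge d^2/m$, so $p_2\ge\kappa$. The inequality
$$
1-k2^{1-k}\le\tfrac{11}{64}(k-1)
$$
holds for $k\le6$ by inspection, and for $k\ge7$ because its right side exceeds one. Its left side vanishes at $k=2$. Summing over $k\ne2$ with weights $p_k$ yields $1-\vartheta\le\frac{11}{64}(1-\kappa+\gamma_-/(2d))$. Therefore
$$
1-r^2=\frac{2(1-\vartheta)}{2-\vartheta\kappa}\le\frac{2(1-\vartheta)}{2-\kappa}\le\frac{11}{64}\Big(1+\frac{\gamma_-}d\Big).\qquad∎
$$

### 2.3. Linear approximation

In the coordinate $w=\sqrt d\log t$, the noise chain is
$$
w'=w+\ell(w),\qquad\ell(w)=\sqrt d\,\log\frac{H(t)+\beta}{t\,\Gamma}.
$$
By Lemma 2.3(a), $\ell(w)$ is nonincreasing and $w+\ell(w)$ is nondecreasing. We compare it with the autoregression
$$
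y'=(1-\kappa)y+\varepsilon,\qquad\varepsilon=\frac{\sqrt d}m(Y-\Gamma+2\alpha),\tag{2.7}
$$
driven by the same $(Z,\Gamma)$. The one-step difference is $D(y)=\ell(y)-\varepsilon+\kappa y$.

Let $\Lambda=d$ if $K$ is a cone and $\Lambda=m$ otherwise, and put $\eta=\sqrt\Lambda/d$. For the rest of this section, limits are taken along an arbitrary sequence of pairs $(m,K)$ with
$$
\eta\to0.\tag{2.8}
$$
This means $d\to\infty$ for cones, and $d/\sqrt m\to\infty$ for general sets. The next two lemmas are proved in Appendix A.

**Lemma 2.5.** There are a constant $c_0$ and functions $\Xi_\pm\ge0$ of $(\xi,Z,\Gamma)$ such that
$$
-\kappa\,\Xi_-e^{c_0|y|}\le D(y)\le\kappa\,\Xi_+e^{c_0|y|}\qquad\text{for all }y\in\mathbb R,
$$
and $\mathbb E\Xi_+\to0$. If $\gamma_+=o(\sqrt d)$, then also $\mathbb E\Xi_-\to0$.

**Lemma 2.6.** Given $\xi$, let $y$ have the stationary law of (2.7).

(a) With probability tending to one, $\mathbb E[e^{c_0|y|}\mid\xi]\le ce^{c_0|\zeta|}$.

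(b) Along any subsequence on which $\vartheta\to\vartheta_\infty$, we have $\zeta\Rightarrow\mathcal N(0,2\vartheta_\infty)$.

(c) If $\gamma_-=o(m)$, then $\sup_z|\mathbb P(y\le z\mid\xi)-\Phi((z-\zeta)/\varsigma)|\to0$ in probability.

### 2.4. Coverage

**Theorem 2.7.** Assume (2.8), fix $a\in(0,1/2)$, and let $z_a=\Phi^{-1}(1-a)$.

(i) Suppose that $\gamma_+=o(\sqrt d)$, as is always the case for cones. Then
$$
\sup_z\Big|\nu_\xi\big(\sqrt d\log t\le z\big)-\Phi\Big(\frac{z-\zeta}\varsigma\Big)\Big|\to0\quad\text{in probability},
$$
and $\Phi^{-1}(U)/r\Rightarrow\mathcal N(0,1)$. Consequently,
$$
\mathbb P(a\le U\le1-a)=2\Phi(z_a/r)-1+o(1),
$$
and every limit point of the coverage lies in $\big[\,1-2a,\ 2\Phi(8z_a/\sqrt{53})-1\,\big]$.

(ii) With no condition on $\gamma_\pm$, we have $\limsup\mathbb P(U<a)\le a$. That is, lower credible bounds for the noise level are asymptotically valid.

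(iii) If $\gamma_-/\sqrt m\to\infty$, then $U\to1$ in probability, and the two-sided coverage tends to zero.

*Proof.* Fix $\xi$ and run the two chains with the same innovations, starting from the product of their stationary laws. The joint chain is Feller and has constant marginals. A weak limit of its Cesàro averages is therefore a stationary coupling $(w,y)$ of the two laws.

Let $\Delta=(w-y)_+$ and $0<h\le1$. The two monotonicity properties of $\ell$ give
$$
w'-y'=\big(w+\ell(w)\big)-\big(y+\ell(y)\big)+D(y)\le\Delta+D(y).
$$
If $\Delta>h$, then $\ell(w)\le\ell(y+h)$, which gives the better bound
$$
w'-y'\le\Delta-\kappa h+D(y+h).
$$
In that case $\Delta-\kappa h\ge0$. Taking positive parts and using Lemma 2.5,
$$
\Delta'-\Delta\le-\kappa h\,\mathbf 1_{\{\Delta>h\}}+\kappa\,\Xi_+e^{c_0(|y|+1)}.\tag{2.9}
$$
Given $\xi$, the variable $\Xi_+$ is independent of $y$, so the right side is integrable on the event in Lemma 2.6(a). By stationarity, $\min(\Delta',M)-\min(\Delta,M)$ has conditional mean zero. Letting $M\to\infty$, the reverse Fatou lemma shows that the right side of (2.9) has nonnegative conditional mean. The factor $\kappa$ cancels, and
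$$
h\,\mathbb P(w>y+h\mid\xi)\le c\,e^{c_0|\zeta|}\,\mathbb E[\Xi_+\mid\xi].\tag{2.10}
$$
The right side tends to zero in probability, since $\mathbb E\zeta^2\le2$.

(i) The same argument with $(y-w)_+$ and $\Xi_-$ shows that $\mathbb P(w<y-h\mid\xi)\to0$ in probability. Since $h$ is arbitrary, Lemma 2.6(c) gives the first claim. In particular, $U=\Phi(-\zeta/\varsigma)+o_P(1)$. The remaining claims follow from Lemmas 2.6(b) and 2.4.

(iii) By Lemma 2.3(a), $t'\le B\max(t,1)$ with $B=(H(1)+\beta)/\Gamma$. Starting from $t_0=1$, this gives $t_k\le\max_{j\le k}B_j\cdots B_k$. Put $\rho=\mathbb E[B^p\mid\xi]$. Markov's inequality and a union bound give
$$
1-U\le\frac{\rho}{1-\rho}\qquad\text{whenever }\rho<1 .
$$
A Lipschitz function $f$ of a standard Gaussian vector satisfies $\|f\|_{2p}^2\le\|f\|_2^2+(2p-2)\operatorname{Lip}(f)^2$ for $p\ge1$ [1]. The function $\sqrt{H(1)}$ is 3-Lipschitz in $(\xi,Z)$, so $\|H(1)\|_p\le m-\gamma_-+18p$. Also $\|1/\Gamma\|_p\le1/(m-2p)$ for integers $p<m/2$. Choose $p=\lfloor\gamma_-/50\rfloor$, which is admissible because $\gamma_-\le m/2$. Eventually,
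$$
\mathbb E\rho\le\Big(\frac{m-\gamma_-+18p+\beta}{m-2p}\Big)^p\le\exp\Big(-\frac{p\gamma_-}{2m}\Big)\to0 .
$$

(ii) Passing to subsequences, we may assume that $\vartheta$ and $\kappa$ converge, and that either $\gamma_-/\sqrt m\to\infty$ or $\gamma_-=o(m)$. The first case is covered by (iii). In the second, (2.10) and Lemma 2.6(c) give $U\ge\Phi(-\zeta/\varsigma)-o_P(1)$. The variable $\zeta/\varsigma$ converges to a centered Gaussian of variance $\lim r^2\le1$, which proves the claim. ∎

For $a=0.025$, the interval in (i) is $[0.95,\,0.9687\ldots]$.

## 3. Bayesian linear inverse problems with cone constraints

We now return to the sampler (1.1)–(1.2), including its update of $\delta$. We show that its steps are incompatible, that it converges nonetheless, and that Theorem 2.7 describes it when the noise is small. Constants in this section may depend on the problem.

### 3.1. Hierarchical sampler

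**Assumption 3.1.** The set $C$ is a polyhedral cone, $L$ has full column rank, $\operatorname{Null}(A)\cap C=\{0\}$, and $\alpha_\lambda,\beta_\lambda,\alpha_\delta,\beta_\delta>0$.

The null space condition holds if $A$ is injective. It also holds, for any $m$ and $n$, if $C=\mathbb R^n_+$ and $A$ has nonnegative entries and no zero column.

Put $Q=\lambda A^TA+\delta L^TL$ and $\mu=\lambda Q^{-1}A^Tb$. Then (1.1) reads $x'=\Pi_C^Q(\mu+Q^{-1/2}G)$. Here $\Pi_C^Q$ is the projection in the norm $|x|_Q=(x^TQx)^{1/2}$, and $G\sim\mathcal N(0,I_n)$ satisfies $|G|\le|Z|+|Z'|$.

**Proposition 3.2.** Under Assumption 3.1, suppose that $C$ has nonempty interior and that $(A^TA+L^TL)^{-1}A^Tb\notin C\cap(-C)$. Then no joint distribution of $(x,\lambda,\delta)$ has (1.1) and (1.2) as its conditionals.

*Proof.* Both conditionals have positive densities, taking Lebesgue measure on each face as the reference measure for $x$. If they were compatible, the ratio of these densities would be a function of $x$ times a function of $(\lambda,\delta)$ [3]. By continuity on the relative interior of each face, this would hold everywhere.

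Consider $\lambda=\delta=s^2$. Then $\mu$ does not depend on $s$, and $Q=s^2Q_1$. By hypothesis, some facet has an outer normal $a$ with $a^T\mu\ne0$. Normalize it so that $a^TQ_1^{-1}a=1$. In the interior of $C$, the density of $x'$ is the unconstrained Gaussian density. On the facet, it is that density times a constant multiple of $s^{-1}M(s)$, where
$$
M(s)=\int_0^\infty\exp\big(s\,a^T\mu\,z-z^2/2\big)\,dz;
$$
see [10, Section 2.2.1]. Divide the ratio of conditionals at a point of the facet by the ratio at an interior point. The factor $\delta^{k(x)/2}$ from (1.2) cancels $s^{-1}$, leaving a constant multiple of $M(s)$. This is strictly monotone in $s$, a contradiction. ∎

### 3.2. Convergence

**Theorem 3.3.** Under Assumption 3.1, for every $b$, the sampler has a unique stationary law and converges to it geometrically in total variation. For some $q>0$, the stationary mean of $\sigma^{2q}$ is bounded uniformly over bounded sets of $b$ and $\beta_\lambda$.

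*Proof.* On $C$, the quantities $|x|$, $|Ax|$ and $|Lx|$ are comparable. The unperturbed minimizer $\bar x=\Pi_C^Q(\mu)$ satisfies $|A\bar x-b|\le|b|$, and $|x'-\bar x|_Q\le|G|$. Hence
$$
|x'|\le c\big(1+\min(\sigma,\tau)|G|\big).\tag{3.1}
$$
Let $(\sigma',\tau')$ be drawn from (1.2) at $x'$, and fix $0<q<\min(\alpha_\lambda,\alpha_\delta,1)$. For $z\in\mathbb R^n$ and $x=\Pi^Q_C(Q^{-1/2}z)$, put
$$
\Psi(z)=|x|_Q^{2q}\;\mathbb E(\chi^2_{k(x)+2\alpha_\delta})^{-q}\le c|z|^{2q}.
$$
Since $|Lx|\le\tau|x|_Q$, we have
$$
\mathbb E\tau'^{2q}\le\tau^{2q}\,\mathbb E\Psi(G+Q^{1/2}\mu)+c.
$$

By [10, Section 2.4], the centered projected Gaussian has density proportional to $e^{-|x|_Q^2/2}$ on each face. Faces are cones, so $|x|_Q^2\sim\chi^2_k$ conditionally on a face of dimension $k$. Thus (2.1) bounds $\mathbb E\Psi(G)$ by a constant less than one, uniformly in $Q$. Since $|\mu|_Q\le|b|/\sigma$, a change of measure and Cauchy–Schwarz give
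$$
\big|\mathbb E\Psi(G+Q^{1/2}\mu)-\mathbb E\Psi(G)\big|\le c\big(e^{|b|^2/\sigma^2}-1\big)^{1/2}.
$$
So for some $a<1$, we have $\mathbb E\tau'^{2q}\le a\tau^{2q}+c$ when $\sigma$ is large. For bounded $\sigma$, the same inequality follows from (3.1). For all $\sigma$, (3.1) also gives $\mathbb E\sigma'^{2q}\le c(1+\tau^{2q})$.

It follows that $V=\tau^{2q}+\epsilon\sigma^{2q}$ satisfies the drift condition for small $\epsilon>0$, uniformly over bounded $b$ and $\beta_\lambda$. On a sublevel set of $V$, (3.1) bounds $|x'|$ with probability at least $1/2$. The density of $(\sigma',\tau')$ is then bounded below on $[1,2]^2$, and Harris' theorem applies. ∎

### 3.3. Small-noise limit

Fix $x_0\in C$, and let $K=AC+\mathbb RAx_0$. Since $AC$ is polyhedral, it coincides with $Ax_0+K$ near $Ax_0$. We scale the hyperprior rate as $\beta_\lambda=\beta\sigma_0^2/2$, because a fixed rate would dominate (1.2) as $\sigma_0\to0$, with or without constraints. All other parameters are fixed.

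**Theorem 3.4.** Under Assumption 3.1, suppose that the cone $K$ has $d>2$. Fix $\xi$ and let $b=Ax_0+\sigma_0\xi$. As $\sigma_0\to0$, the stationary law of $\sigma^2/\sigma_0^2$ converges weakly to the law $\nu_\xi$ associated with $K$.

*Proof.* Let $p$ be the projection of $b+\sigma Z$ onto $AC$. By Hoffman's error bound for linear systems [14], there is a $z\in C$ with $Az=p$ and $|z-x'|\le c|Ax'-p|$. Adding the optimality inequalities for $x'$ and $p$ gives
$$
\lambda|Ax'-p|^2\le\delta\langle Lx'-\tau Z',L(z-x')\rangle .
$$
Together with (3.1), this proves
$$
|Ax'-p|\le c\,\sigma\min(\sigma,1)(1+\delta)(1+|Z|+|Z'|)\tag{3.2}
$$
for $\sigma\le1$. For $\sigma>1$, (3.2) follows by bounding $|Ax'|$ and $|p|$ separately.

By Lemma 2.3(a), $|\Pi_{AC}(Ax_0+\sigma Z)-Ax_0|/\sigma$ is at most its value for small $\sigma$, which is $|\Pi_K(Z)|$. Hence
$$
|p-b|\le\sigma|\Pi_K(Z)|+2\sigma_0|\xi|.\tag{3.3}
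$$

Put $\varrho(x)=|Ax-b|^2+2\beta_\lambda$. Given $x$, the variable $\delta$ is independent of $(\sigma,Z,Z')$ and is stochastically at most $\chi^2_{n+2\alpha_\delta}/(2\beta_\delta)$. Furthermore,
$$
\mathbb E\big[\sigma^2|\Pi_K(Z)|^2\,\big|\,x\big]=\frac{m-d}{m+2\alpha_\lambda-2}\,\varrho(x),
$$
where the fraction is less than one, and $\mathbb E[\sigma^2\min(\sigma,1)^2\mid x]=o(\varrho(x))$ as $\varrho(x)\to0$. By (3.2) and (3.3), there are $a<1$ and $\varrho_*>0$, independent of $\sigma_0$, such that
$$
\mathbb E[\varrho(x')\mid x]\le a\varrho(x)+c\sigma_0^2\qquad\text{if }\varrho(x)\le\varrho_* .
$$
If $\varrho(x)\le M$, then $\sigma$ falls below any given positive level with probability bounded away from zero. So for small $\sigma_0$, the same two bounds give $\mathbb P(\varrho(x')\le\varrho_*/2\mid x)\ge\epsilon_M>0$.

In stationarity, the mean of $\min(\varrho,\varrho_*)$ does not change in one step. Therefore
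$$
(1-a)\,\mathbb E[\varrho;\,\varrho\le\varrho_*]+\tfrac12\epsilon_M\varrho_*\,\mathbb P(\varrho_*<\varrho\le M)\le c\sigma_0^2 .
$$
By Theorem 3.3, $\mathbb P(\varrho>M)\to0$ as $M\to\infty$, uniformly in $\sigma_0\le1$. Thus $\varrho/\sigma_0^2$ is tight as $\sigma_0\to0$. It is also at least $\beta$, so $t=\sigma^2/\sigma_0^2$ is tight in $(0,\infty)$.

Now (3.2) gives $|Ax'-p|=o_P(\sigma_0)$. With probability tending to one, $p=Ax_0+\sigma_0\Pi_K(\xi+\sqrt tZ)$. Hence $t'=(H(t)+\beta)/\Gamma+o_P(1)$. Every weak limit of the law of $t$ is therefore stationary for the noise chain, and so equals $\nu_\xi$. ∎

**Corollary 3.5.** For each $\epsilon>0$ there is a $d_0$, depending only on $\epsilon$, $\alpha_\lambda$ and $\beta$, with the following property. For every problem as above with $d\ge d_0$, and all sufficiently small $\sigma_0$, the sampler's stationary equal-tailed 95% interval contains $\sigma_0$ with probability between $0.95-\epsilon$ and $0.969$.

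*Proof.* Since $\nu_\xi$ has no atoms, Theorem 3.4 shows that the stationary probability of $\{\sigma\le\sigma_0\}$ tends to $U$ for every $\xi$. By Fatou's lemma, the limit points of the coverage lie between $\mathbb P(0.025<U<0.975)$ and $\mathbb P(0.025\le U\le0.975)$. If no $d_0$ existed, a sequence of cones with $d\to\infty$ would contradict Theorem 2.7(i). ∎

## 4. Analytic examples

We evaluate the results in three settings. In the first the intervals are asymptotically exact, in the second they are strictly conservative, and in the third they can fail.

### 4.1. No constraints

If $K$ is the range of $A$, then $d=m-\operatorname{rank}A$ and $\psi$ is a quadratic form. Hence $\vartheta=r=1$ and $\varsigma^2=2$, as in the classical linear model.

### 4.2. Nonnegative denoising

Let $A=I$ and $C=\mathbb R^m_+$, and let $x_0$ have $j$ zero entries. In the small-noise limit, $K=\mathbb R_+^j\times\mathbb R^{m-j}$ and $d=j/2$. The unconstrained model has no residual degrees of freedom here, whereas the constrained sampler finds the noise level with relative error $O_P(j^{-1/2})$.

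For standard Gaussian vectors $G,G_\rho$ with correlation $\rho$,
$$
\sum_kp_k\rho^{k-1}=\frac{\mathbb E\langle u(G),u(G_\rho)\rangle}{d}=\frac{\sqrt{1-\rho^2}+\rho(\pi-\arccos\rho)}\pi .
$$
Multiplying by $\rho$ and differentiating at $\rho=1/2$, we obtain from (2.6) that
$$
\vartheta=\frac23+\frac{\sqrt3}{2\pi}=0.9423\ldots
$$
As $j\to\infty$, the coverage of the 95% interval lies between 95.6% and 95.9%, depending on $j/m$.

### 4.3. Faint pixels

Take the same $A$ and $C$ with a flat prior. Let $j$ entries of $x_0$ equal $\sigma_0$, and let the others be zero. Then $K=[-1,\infty)^j\times\mathbb R_+^{m-j}$, so $d\asymp m$ and
$$
\mathbb Eg(aG)=j\,\mathbb E(aG_1-1)_+ .
$$
By Theorem 2.7, the two-sided intervals are asymptotically valid if $j=o(\sqrt m)$. If $j/\sqrt m\to\infty$, the noise is underestimated and their coverage tends to zero. The order $\sqrt d$ in Theorem 2.7(i) therefore cannot be improved in general.

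## 5. Conclusion

The Polyhedral Cone Hierarchical Gibbs Sampler is in general not a Gibbs sampler, but it converges geometrically. When the noise is small and $d$ is large, its credible intervals for the noise level are valid and only slightly conservative. Both facts follow from the Hermite expansion of the squared distance to a cone, so the bounds do not depend on the cone or the forward operator. With a flat prior, lower credible bounds for the noise level remain asymptotically valid for any convex constraint and any feasible signal, provided $d/\sqrt m\to\infty$.

The results assume exact solutions of (1.1), and the noise threshold in Corollary 3.5 depends on the problem. They do not cover the regime in which the smoothing prior has a substantial effect on the fit, so they do not by themselves explain the tomography experiment in [10]. We also do not know whether the constant $53/64$ is optimal.

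## Appendix A. Remaining proofs

Both proofs use a bound on rotations. For independent standard Gaussian vectors $S,W$, put
$$
S_\theta=S\cos\theta+W\sin\theta,\qquad W_\theta=W\cos\theta-S\sin\theta,\qquad
T(\theta)=\langle u(S_\theta),W_\theta\rangle=\frac{d}{d\theta}\psi(S_\theta).
$$
The function $T$ is locally Lipschitz. Almost everywhere, with $u$ and $\nabla u$ evaluated at $S_\theta$,
$$
T'(\theta)=\big(\langle\nabla u\,W_\theta,W_\theta\rangle-\operatorname{tr}\nabla u\big)-\big(\langle u,S_\theta\rangle-\operatorname{tr}\nabla u\big).
$$
The two brackets are orthogonal in $L^2$, and the second equals $\sum_kk\psi_k(S_\theta)$. By (2.4), $\|T'(\theta)\|_2^2=3\mathbb E|\nabla u|_F^2+d\le4\Lambda$. Hence
$$
\|T(\theta)-T(0)\|_2\le2\sqrt\Lambda\,|\theta|.\tag{A.1}
$$

### A.1. Proof of Lemma 2.5

We may assume $\eta\le1$. Then $1\le d\le\Lambda\le d^2$ and $\eta\sqrt d\ge1$. Fix $y$, and put $s=y/\sqrt d$, $t=e^s$ and $R=(H(t)+\beta)/t$.

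*Expansion of the misfit.* With $X,W$ as in (2.2), let
$$
S=\frac X{\sqrt{1+t}},\qquad u_s(x)=\frac{v(\sqrt{1+t}\,x)}{\sqrt{1+t}},\qquad T_s=\langle u_s(S),W\rangle,\qquad N=\frac{2g(X)}{1+t}\ge0 .
$$
Substituting $Z=\sqrt tX/(1+t)-W/\sqrt{1+t}$ into the cross term of $H(t)=|\sqrt tZ-v(X)|^2$ gives
$$
R=|Z|^2+(e^{-s}-1)|u_s(S)|^2+2e^{-s/2}T_s-N+\beta e^{-s}.
$$
Since $Y=|Z|^2+2T_0$, this can be written as $R=Y-\sqrt d\,y-N+\mathcal E$, where
$$
\mathcal E=\beta e^{-s}+d(e^{-s}-1+s)+(e^{-s}-1)\big(|u_s(S)|^2-d\big)+2(e^{-s/2}-1)T_s+2(T_s-T_0).
$$

Because $v$ is 1-Lipschitz and $v(0)=0$, we have $|u_s(x)-u(x)|\le|s||x|$. For a cone, $u_s=u$. In either case,
$$
\|u_s(S)-u(S)\|_2\le\sqrt\Lambda\,|s|=\eta\sqrt d\,|y|.
$$
It follows that $\|T_s\|_2=\|u_s(S)\|_2\le\sqrt d(1+|y|)$. The Gaussian Poincaré inequality then gives
$$
\big\||u_s(S)|^2-d\big\|_2\le2\sqrt d\,(1+|y|)+\eta d\,|y|(2+|y|).
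$$
The pair $(S,W)$ is a rotation of its value at $s=0$ through an angle of size $|\arctan\sqrt t-\pi/4|\le|s|/4$. So (A.1) gives $\|T_s-T_0\|_2\le2\eta\sqrt d\,|y|$. Using $|e^{-s}-1|\le|y|e^{|y|}/\sqrt d$, we obtain
$$
\|\mathcal E\|_2\le c\,\eta\sqrt d\,e^{c|y|}.\tag{A.2}
$$

For a cone, $N=0$. Otherwise, Lemma 2.3(b) gives $\mathbb EN\le2\gamma_+$ when $t\le3$. When $t>3$, we have $y>\sqrt d$ and $\mathbb EN\le m\le d^2\le y^4$. In all cases,
$$
\mathbb EN\le2\gamma_++y^4.\tag{A.3}
$$

*Taking logarithms.* Let $\omega(x)=x-1-\log x\ge0$. Then
$$
\frac{\sqrt d}\kappa D(y)=\mathcal E-N-2\alpha-m\,\omega(R/m)+m\,\omega(\Gamma/m),\tag{A.4}
$$
and $m\,\mathbb E\omega(\Gamma/m)\le c$. If $x=1+a_1+a_2\ge1/(4(1+t))$, then
$$
\omega(x)\le4(1+t)\min\big(|x-1|,(x-1)^2\big)\le16(1+t)\big(a_1^2+|a_2|\big).
$$
We apply this to $x=R/m$, with $a_1=(Y-m-\sqrt d\,y)/m$ and $a_2=(\mathcal E-N)/m$. Lemma 2.4 gives $m\,\mathbb Ea_1^2\le2+y^2$. By Lemma 2.3(c), the remaining values of $R/m$ contribute at most
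$$
\mathbb E\Big[\log\frac{m(1+t)}{\chi^2_m};\ \chi_m^2<\frac m4\Big]\le\frac{c(1+t)}m
$$
to $\mathbb E\omega(R/m)$. Combining (A.2)–(A.4), the positive and negative parts of $D(y)$ satisfy
$$
\mathbb ED(y)_\pm\le c\,\kappa\,\eta_\pm e^{c_1|y|},\qquad\eta_+=\eta,\qquad\eta_-=\eta+\gamma_+/\sqrt d,
$$
for a constant $c_1$.

*Uniformity in $y$.* Let $0<h\le1$. Since $\ell$ is nonincreasing, for $y\in[jh,(j+1)h]$ we have
$$
D((j+1)h)-\kappa h\le D(y)\le D(jh)+\kappa h .
$$
The required inequalities therefore hold with $c_0=c_1+1$ and
$$
\Xi_\pm=h+\kappa^{-1}\sum_{j\in\mathbb Z}e^{-c_0(|jh|-1)}D(jh)_\pm .
$$
Finally, $\mathbb E\Xi_\pm\le h+c\eta_\pm/h$. Choose $h=\min(1,\sqrt{\eta_\pm})$ separately for each sign. ∎

### A.2. Proof of Lemma 2.6

The stationary solution of (2.7) is
$$
y=\zeta+\sum_{j\ge0}a_j\frac{\tilde Y_j-\tilde\Gamma_j}{\sqrt m},\qquad a_j=\sqrt\kappa\,(1-\kappa)^j,\qquad\sum_ja_j^2=\frac1{2-\kappa}\le1.\tag{A.5}
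$$
Given $\xi$, the variables $\tilde Y_j$ and $\tilde\Gamma_j$ are independent centered copies of $Y$ and $\Gamma$.

*Part (a).* The Maurey–Pisier inequality [18] states that $\mathbb Ee^{f-\mathbb Ef}\le\mathbb Ee^{\pi^2|\nabla f|^2/8}$ for a locally Lipschitz function $f$ of a standard Gaussian vector. We have $|\nabla_ZY|\le4|Z|+2|\xi|$. On the event $|\xi|^2\le2m$, it follows that $\mathbb E[e^{z\tilde Y_j}\mid\xi]\le e^{cmz^2}$ for $|z|\le1/c$. The same bound holds for $\tilde\Gamma_j$. Taking $z=\pm c_0a_j/\sqrt m$ and multiplying over $j$ proves (a).

*A normal approximation.* We use a conditional form of the second-order Poincaré argument [9]. For a square-integrable $f(\xi,Z)$, put $\tilde f=f-\mathbb E[f\mid\xi]$ and $V=\mathbb E\tilde f^2$, and define
$$
\varphi(z)=\mathbb E[e^{iz\tilde f}\mid\xi],\qquad\rho_f=\sup_{z\ne0}z^{-2}\big|\varphi(z)-e^{-z^2V/2}\big|.
$$
Suppose that $\nabla f$ is Lipschitz. The Gaussian covariance identity gives $\varphi'(z)=-z\,\mathbb E[Je^{iz\tilde f}\mid\xi]$, where
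$$
J=\int_0^1\big\langle\nabla_Zf(\xi,Z),(\nabla_Zf)(\xi,sZ+\sqrt{1-s^2}\,G)\big\rangle\,ds,\qquad\mathbb EJ=V.
$$
Integrating the derivative of $e^{z^2V/2}\varphi(z)$ gives $\rho_f\le\frac12\mathbb E[\,|J-V|\mid\xi]$. The Poincaré inequality applied to $J$ then yields
$$
\mathbb E\rho_f\le\operatorname{Lip}(\nabla f)\,\|\nabla f\|_2.\tag{A.6}
$$
Moreover, the derivative of $x\mapsto e^{izx}-izx$ is bounded by $z^2|x|$. For any two functions $f$ and $f^h$, this gives
$$
\mathbb E\rho_f\le\mathbb E\rho_{f^h}+2\|f-f^h\|_2\big(\|\tilde f\|_2+\|\tilde f^h\|_2\big).
$$
For a sequence $f$ of bounded variance, we conclude that $\mathbb E\rho_f\to0$ if, for each small fixed $h$, there is an $f^h$ with $\|f-f^h\|_2\le ch$ for which the right side of (A.6) tends to zero.

*Part (b).* We apply this criterion without conditioning. Let $\rho=2^{-1/2}$ and $h\le1/10$, and put
$$
\zeta^h=\frac{2\rho}{h\sqrt d}\sum_k\big((\rho+h)^k-\rho^k\big)\psi_k .
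$$
Since $\rho+h<0.81$, the difference quotients $((\rho+h)^k-\rho^k)/h$ are within $ch$ of $k\rho^{k-1}$, uniformly in $k$. Also $\sum_{k\ge1}\|\psi_k\|_2^2\le d$. Hence (2.5) gives $\|\zeta-\zeta^h\|_2\le ch$.

By Mehler's formula, for $0\le s\le1$ the gradient of $\sum_ks^k\psi_k$ is 1-Lipschitz and has $L^2$ norm at most $\sqrt d$. The bound (A.6) for $\zeta^h$ is thus at most $c/(h^2\sqrt d)$, which tends to zero. This proves (b).

*Part (c).* With $S,W$ as in the proof of Lemma 2.4, put
$$
Y^h=|Z|^2+\frac2h\big(\psi(S_h)-\psi(S)\big).
$$
By (A.1), $\|Y-Y^h\|_2\le2h\sqrt m$. The gradient of $Y^h$ is $(c/h)$-Lipschitz and vanishes at the origin, so the bound (A.6) for $Y^h/\sqrt m$ is at most $c/(h^2\sqrt m)$. Hence $\mathbb E\rho_{Y/\sqrt m}\to0$. By Lemma 2.4, the corresponding variance is $V=2-2\vartheta\kappa-2\gamma_-/m$.

The same approximation holds for $\Gamma/\sqrt m$ with variance $2+o(1)$, as one sees by writing $\Gamma=\chi^2_m+\chi^2_{2\alpha}$. Now multiply the conditional characteristic functions in (A.5). Since $\sum_ja_j^2\le1$, the errors add up to $z^2o_P(1)$. If $\gamma_-=o(m)$, we obtain
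$$
\sup_{z\ne0}z^{-2}\Big|\mathbb E[e^{iz(y-\zeta)}\mid\xi]-e^{-z^2\varsigma^2/2}\Big|\to0\quad\text{in probability}.
$$
Since $2\le\varsigma^2\le4$, Esseen's smoothing inequality gives (c). ∎
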